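\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{On the exact convergence rate of speed consensus\\ on a ring road with symmetric proximity weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of $n$ vehicles on a ring road runs a consensus algorithm with a common nonlinear input, drives at the recommended speeds, and communicates within a fixed range. We make no connectivity or ergodicity assumption. The weights are symmetric and obey lower bounds met by lazy Metropolis weights, but may otherwise be chosen by an adversary. The initial speed differences must be small per sampling period, by a margin independent of $n$. We prove that consensus is always reached. For equally spaced or uniformly scattered vehicles with independent, identically distributed speeds of variance $\sigma^2$, the fleet shadows a system of sticky particles, and with high probability the mean square disagreement after $k$ steps is
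\[
(0.4427\ldots+o(1))\,(\sigma^2/k)^{2/3},\qquad (\log n)^{20}\ll k\ll n^{3/2}(\log n)^{-4}.
\]
The units are the mean spacing and the sampling period. Neither the exponent nor the constant depends on the weights, the range or the input. A fixed ring network achieves only $k^{-1/2}$. As an application we find the order of convergence of a speed advisory system.
\end{abstract}

\section{Introduction}

This paper is about the discrete-time system
\begin{equation}\label{eq:sys}
x(k+1)=P(k)x(k)+G(x(k))e,\qquad q(k+1)=q(k)+x(k),
\end{equation}
in which $x_i$ is the speed recommended to vehicle $i$, $q_i$ is its position on a ring road, $G:\R^n\to\R$ is a broadcast input and $e=[1\ \dots\ 1]^T$. Time is measured in sampling periods and length in mean spacings, so the road has length $n$. Vehicles are points and may overtake.

Two vehicles are {\sf neighbours} at time $k$ if their distance along the road is at most $r$, where $0<2r<n$. Each vehicle is its own neighbour, and $\nu(k)$ is the largest number of neighbours of any vehicle at time $k$. Speeds are exchanged at the end of each period. Fix $\eta\in(0,1/2]$. We call the weights {\sf admissible} if each $P(k)$ is symmetric and row stochastic, and
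\begin{equation}\label{eq:adm}
P_{ii}(k)\ge\eta,\qquad
\begin{cases}P_{ij}(k)\ge \eta/\nu(k+1)&\text{if $i,j$ are neighbours at time $k+1$,}\\ P_{ij}(k)=0&\text{otherwise.}\end{cases}
\end{equation}
Examples are the common weight $1/(2\nu(k+1))$ on every link, and the lazy Metropolis weights $1/(2\max\{d_i,d_j\})$, where $d_i$ counts the neighbours of $i$. Subject to these rules, $P(k)$ may depend in any way on the entire state.

Liu, Wirth, Corless and Shorten \cite{LWCS} gave conditions under which the first equation of \eqref{eq:sys} inherits the stability of a scalar Lur'e system, and applied them to a speed advisory system. Their results assume that $\{P(k)\}$ is ergodic. On a road, however, the speeds determine the positions and the positions determine the network. They argue informally that the motion of the vehicles should favour ergodicity. This leaves open how the closed loop behaves, and how long a large fleet must wait for useful advice.

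We answer both questions for admissible weights, provided that the initial speed differences lie below a threshold depending only on $\eta$ and $r$. Theorem~\ref{thm:det} is deterministic. It bounds the disagreement by a multiple of $k^{-1/3}$ and compares the fleet with particles that stick together on impact. Its constants depend on the size of the initial fluctuations and not otherwise on $n$. Theorem~\ref{thm:law} treats equally spaced or uniformly scattered vehicles with i.i.d.\ speeds. It shows that, for $(\log n)^{20}\ll k\ll n^{3/2}(\log n)^{-4}$ and with high probability,
\begin{equation}\label{eq:law}
\frac1n\sum_{i=1}^n\big(x_i(k)-\bar x(k)\big)^2=\Big(\frac49\,\mathbb E\max_{t\in\R}\big(W(t)-\tfrac12t^2\big)+o(1)\Big)\Big(\frac{\sigma^2}{k}\Big)^{2/3}.
\end{equation}
Here $\bar x$ is the mean speed and $W$ is a two-sided Brownian motion. The expectation equals $0.99619\ldots$ \cite{JLM}. The formula holds for all admissible weights at once, so to leading order no designer can improve it and no adversary can spoil it.

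For comparison, suppose the vehicles are joined for ever by a fixed cycle with link weights $1/4$. The expectation of the left side of \eqref{eq:law} is then $\sigma^2n^{-1}\sum_{j=1}^{n-1}\cos^{4k}(\pi j/n)$, which has order $k^{-1/2}$ for $k\ll n^2$. The network that the vehicles generate is faster, even if it starts with no links at all.

\subsection{Comments on related literature}

\begin{itemize}
\item[(i)] \emph{Consensus.} The usual convergence theorems and rate estimates impose connectivity on the sequence of graphs \cite{Moreau,OT}. Sarwate and Dimakis \cite{SD} showed that mobility can accelerate gossip when the motion is independent of the values being averaged. Chazelle \cite{Chazelle} bounded the worst-case convergence time of flocks whose velocities determine their network.

\item[(ii)] \emph{Alignment on a circle.} The closest result without a connectivity assumption is due to Dietert and Shvydkoy \cite{DS}. For the Cucker--Smale equations with a fixed local kernel on a fixed circle, they bound the variance by $C\log t/t$. There the range is a fixed fraction of the circle. Here the road grows with the fleet, and \eqref{eq:law} describes the long period before its length is felt. With a fixed kernel, one-dimensional Cucker--Smale dynamics also has one conserved quantity per agent, which underlies the theory in \cite{LT}. General admissible weights provide no such quantities.

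\item[(iii)] \emph{Sticky particles.} For particles that do stick, the exponent $2/3$ was predicted in \cite{CPY}, and the model was solved in \cite{MP,Fr}. Its description by convex hulls is classical \cite{BG,NS}. Ben-Naim, Chen, Doolen and Redner \cite{BCDR} proposed, from simulations and scaling arguments, that inelastic gases belong to the same universality class. Jabin and Rey \cite{JR} derived pressureless gas dynamics from the granular Boltzmann equation. Thus the exponent and the limiting model are known. Our contribution is to prove that they govern \eqref{eq:sys}, where vehicles can overtake and separate, and where the weights need not preserve monotone profiles.

\item[(iv)] \emph{Methods.} Lemma~\ref{lem:nash} adapts Nash's entropy argument \cite{Nash}. Lemmas~\ref{lem:sturm} and~\ref{lem:max} are approximate substitutes for Sturm's principle that one-dimensional diffusion creates no sign changes \cite{Angenent}. Lemma~\ref{lem:crowd} localises the decay of $\sum_{i,j}|x_i-x_j|$, a functional also used in \cite{DS}.
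\end{itemize}

\section{Notation, Conventions and Preliminary Results}

\subsection{Notation}

The weights are always admissible. The letter $C$ denotes constants that depend only on $\eta$ and $r$. Put
\[
u(k)=x(k)-\bar x(k)e,\qquad K(k)=\frac1n\sum_{i=1}^nu_i(k)^2,\qquad \Phi(k)=P(k-1)\cdots P(0).
\]
From now on positions are measured in a frame moving at the mean speed. This changes no distances. Whatever $G$ is, we then have
\[
u(k+1)=P(k)u(k),\qquad q(k+1)=q(k)+u(k),
\]
and $\|u(k)\|_\infty$ and $K(k)$ are nonincreasing.

We unroll the ring. Labels run through $\Z$, with $q_{i+n}=q_i+n$ and $u_{i+n}=u_i$, and are chosen so that $a_i:=q_i(0)$ is nondecreasing. The matrix $P(k)$ becomes a periodic, banded, symmetric stochastic matrix on $\Z$ that satisfies \eqref{eq:adm} for the distance on $\R$.

The initial state is described by two numbers, $0<\varepsilon\le\frac12\min\{1,r\}$ and $m\ge\varepsilon^{-3}$, such that for all $i<j$
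\begin{equation}\label{eq:data}
|u_i(0)|\le\varepsilon,\qquad \Big|\sum_{i<l\le j}u_l(0)\Big|\le\varepsilon\sqrt{m(j-i)},\qquad |a_j-a_i-(j-i)|\le\varepsilon\sqrt{m(j-i)}.
\end{equation}
By periodicity, any state with $\|u(0)\|_\infty\le\varepsilon$ satisfies \eqref{eq:data} for some $m$. We assume \eqref{eq:data} in all the lemmas. With $L_0=\varepsilon^2m\ge1$ it gives
\begin{equation}\label{eq:spacing}
\tfrac12|j-i|-L_0\le|a_j-a_i|\le2|j-i|+L_0 .
\end{equation}
In particular, an interval of length $L$ contains at most $C(L+L_0)$ of the $a_i$.

Relative positions change by at most $2\varepsilon\le r$ per step, and an interval of length $r$ holds at most $\nu(k)$ vehicles at time $k$. Hence
\begin{equation}\label{eq:nu}
\nu(k+1)\le3\nu(k),\qquad \nu(k)\le C(L_0+\varepsilon k).
\end{equation}

\subsection{Facts about partial sums}

A {\sf cut} is a vector $y\in[0,1]^\Z$ that equals $1$ far to the left and $0$ far to the right. An example is the indicator $\one_{\le c}$ of $\{i\le c\}$. The {\sf size} of a cut is $|y|=\sum_i(y-\one_{\le0})_i$. A banded symmetric stochastic matrix maps each cut to a cut of the same size.

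Write $i\prec_kj$ if $i$ is behind $j$ at time $k$, with ties broken by label. Let $\chi^{c,k}$ be the indicator of the initial segment of this order that has size $c$. Its last vehicle has {\sf rank} $c$, and $v_{(c)}(k)$ denotes the entry of $v(k)$ at that vehicle. Increasing rearrangements of other vectors are indexed by size in the same way. If a sequence lies within $\Lambda$ of $(a_c)$, then so does its increasing rearrangement.

A {\sf primitive} of a vector $v$ is a function $S$ on cuts with $S(y)-S(y')=\sum_i(y_i-y_i')v_i$. Let $z(k)=\Phi(k)a$. We choose primitives $U,Z,Q$ of $u,z,q$ that vanish on $\one_{\le0}$ at time $0$ and evolve by
\[
U(y,k+1)=U(P(k)y,k),\quad Z(y,k+1)=Z(P(k)y,k),\quad Q(y,k+1)=Q(y,k)+U(y,k).
\]
Their values on $\chi^{c,k}$ at time $k$ are written $U_c(k),Z_c(k),Q_c(k)$. The sequence $Q_c(k)$ is convex in $c$, and $Q_c(k)$ is the minimum of $Q(\cdot,k)$ over cuts of size $c$.

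The amount of mixing across rank $c$ is measured by $D_c(k)=Z_c(k)-Z_c(0)$. With $y=\Phi(k)^T\chi^{c,k}$ we have $D_c(k)=\sum_i|a_i-a_c|\,|(y-\one_{\le c})_i|$. This is nonnegative and periodic in $c$, and we put $D(k)=\max_cD_c(k)$. By \eqref{eq:spacing},
\begin{equation}\label{eq:moment}
\sum_i|i-c-\tfrac12|\,|(y-\one_{\le c})_i|\le C\big(D_c(k)+L_0^2\big).
\end{equation}

Finally, let $F_c(h)=Z_c(0)+hU_c(0)$. These are the partial sums of the positions after free flight for time $h$. Let $\breve F(h)$ be the greatest convex minorant of $c\mapsto F_c(h)$. Its increments
\[
p_c(h)=\breve F_c(h)-\breve F_{c-1}(h)
\]
are the positions of unit masses that start from $(a,u(0))$ and stick together on impact, conserving momentum \cite{BG,NS}. We use this formula as the definition of $p$. From \eqref{eq:data},
\begin{equation}\label{eq:F}
F_{c+j}(h)-F_c(h)-ja_c=\tfrac12j^2+h\big(U_{c+j}(0)-U_c(0)\big)+O\big(\sqrt m\,|j|^{3/2}\big).
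\end{equation}

The first lemma shows that $q(k)$ is close to the averaged free flight $z(k)+ku(k)$.

\begin{lem}\label{lem:nash}
For all $k\ge1$ and all $i,c$,
\begin{align}
|q_i(k)-z_i(k)-ku_i(k)|&\le C\sqrt{k\log(k+L_0)},\label{eq:J}\\
|Q_c(k)-Z_c(k)-kU_c(k)|&\le C\sqrt k\,\big(\sqrt{D_c(k)}+L_0\big).\label{eq:JJ}
\end{align}
\end{lem}

\begin{proof}
Let $y(k)=\chi^{c,k}$ and $y(s)=P(s)y(s+1)$. Then $U(y(s),s)$ and $Z(y(s),s)$ do not depend on $s$. By the symmetry of $P(s)$,
\[
Q(y(s+1),s+1)-Q(y(s),s)=U(y(s),s)+\tfrac12\sum_{i,j}P_{ij}(s)(y_i-y_j)(q_i-q_j),
\]
where $y$ and $q$ in the last sum are taken at time $s+1$. So the left side of \eqref{eq:JJ} is at most $\frac r2\sum_{s<k}f_s$, where
\[
f_s=\sum_{i,j}P_{ij}(s)\,|y_i(s+1)-y_j(s+1)| .
\]
Subtracting the identities for two consecutive ranks gives the same bound for the left side of \eqref{eq:J}, with $y(k)$ now the $i$th unit vector.

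Let $H(t)=-t\log t-(1-t)\log(1-t)$ and $\mathcal H_s=\sum_iH(y_i(s))$. In both cases $\mathcal H_k=0$. Write $P(s)=\eta I+(1-\eta)\tilde P$, $y=y(s+1)$ and $b_{ij}=(y_i+y_j)/2$. Then $y_i(s)=\sum_j\tilde P_{ij}[(1-2\eta)y_j+2\eta b_{ij}]$, so concavity gives
\[
\mathcal H_s\ge(1-2\eta)\mathcal H_{s+1}+2\eta\sum_{i,j}\tilde P_{ij}H(b_{ij}).
\]
Since $-H''(t)=1/(t(1-t))$ is convex,
\[
H(b_{ij})\ge\frac{H(y_i)+H(y_j)}2+\frac{(y_i-y_j)^2}{8b_{ij}(1-b_{ij})},
\]
with the last term read as $0$ if $y_i=y_j$. The Cauchy--Schwarz inequality now yields
\[
f_s^2\le\frac4\eta(\mathcal H_s-\mathcal H_{s+1})\sum_{i,j}\tilde P_{ij}b_{ij}(1-b_{ij}).
\]

If $y(k)$ is a unit vector, the last sum is at most $1$, so $\sum_sf_s\le C\sqrt{k\mathcal H_0}$. Moreover $y(0)$ is a probability vector supported on at most $C(k+L_0)$ labels. Thus $\mathcal H_0\le C\log(k+L_0)$, and \eqref{eq:J} follows.

If $y(k)=\chi^{c,k}$, we use $t(1-t)\le H(t)$ to bound the last sum by $\mathcal H_s/(2\eta)$. Then $f_s^2\le C(\mathcal H_s^2-\mathcal H_{s+1}^2)$ and $\sum_sf_s\le C\sqrt k\,\mathcal H_0$. Apply the inequality $H(t)\le\lambda t+e^{-\lambda}$ with $t=|(y(0)-\one_{\le c})_i|$ and $\lambda=|i-c-\frac12|/L$. By \eqref{eq:moment}, $\mathcal H_0\le C(D_c(k)+L_0^2)/L+2L$. The choice $L=\sqrt{D_c(k)}+L_0$ proves \eqref{eq:JJ}.
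\end{proof}

It follows that the fleet cannot contract much more than sticky particles do.

\begin{lem}\label{lem:upper}
For all $k\ge1$ and all $c$, we have $Q_c(k)\le\breve F_c(k)+Ck(L_0+\log k)$.
\end{lem}

\begin{proof}
Put $g(k)=(Q_c(k)-Z_c(0))/k$. By \eqref{eq:JJ},
\[
k\big(g(k)-U_c(k)\big)\ge D_c(k)-C\sqrt{kD_c(k)}-CL_0\sqrt k\ge-Ck-CL_0\sqrt k .
\]
Minimality gives $Q_c(k+1)\le Q(\chi^{c,k},k+1)=Q_c(k)+U_c(k)$. Therefore $g(1)\le U_c(0)$ and
\[
g(k+1)\le g(k)+C\,\frac{1+L_0k^{-1/2}}{k+1}.
\]
Summing proves the claim with $F$ in place of $\breve F$. Since $Q_c(k)$ is convex in $c$, it also holds with $\breve F$.
\end{proof}

\section{Consensus under Motion}

The reverse inequality says that colliding groups of vehicles neither rebound nor pass through each other. We prove it with an error governed by the number of neighbours. We then bound that number and close an induction over time.

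\subsection{Local Results}

Fix $h\ge0$ and $\zeta\in\R$. Let $v(s)=z(s)+hu(s)-\zeta e$, with primitive $S(y,s)=Z(y,s)+hU(y,s)-\zeta|y|$, and write $S_c(s)=S(\chi^{c,s},s)$. Given $\gamma>0$ and $b\in\R$, let $\phi$ be the distribution function with density $\frac\gamma2e^{-\gamma|t-b|}$, and define
\[
\mathcal T(s)=\sum_{c\in\Z}\big|\phi(S_c(s))-\phi(S_{c-1}(s))\big| .
\]
This is a smoothed count of the crossings of the level $b$ by the sequence $S_c(s)$. It is finite because $v_i(s)\to\pm\infty$ as $i\to\pm\infty$.

\begin{lem}\label{lem:sturm}
Suppose that $|v_i(s)-v_j(s)|\le\Omega$ whenever $|q_i(s+1)-q_j(s+1)|\le4r$, and that $\gamma\,\nu(s+1)\,\Omega\le\eta^2/4$. Then $\mathcal T(s+1)\le\mathcal T(s)$.
\end{lem}

\begin{proof}
Write $P=P(s)$, $v=v(s)$, $q=q(s+1)$ and $\nu=\nu(s+1)$, and let $i\sim j$ mean $|q_i-q_j|\le r$. Put $\alpha=Pv^+$ and $\beta=Pv^-$, where $v^\pm$ are the positive and negative parts of $v$.

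For $i\sim l$, let $(i,l)$ be a \emph{parcel} with sender $i$, receiver $l$ and value $P_{li}v_i$. An initial segment $\mathcal A$ of an ordering of the parcels defines the cut $y_i=\sum_{l:(i,l)\in\mathcal A}P_{li}$, and we call $S(y,s)$ its \emph{level}. Adding a parcel to $\mathcal A$ changes the level by the value of that parcel. The \emph{variation} of an ordering is the total variation of $\phi(\text{level})$ along it.

Ordering I sorts the parcels by sender, using $\prec_s$, and then by receiver, using $\prec_{s+1}$. Parcels from one sender have the same sign, so its variation is $\mathcal T(s)$. Ordering II uses the same two keys with the receiver first. It consists of one block per receiver, and the levels between blocks are the numbers $S_c(s+1)$.

We pass from I to II by adjacent transpositions, exchanging once each pair on which the two orderings disagree. Far to the left all parcels are negative and far to the right all are positive. Their order there does not affect the variation, so only finitely many transpositions need be considered. Exchanging parcels of equal sign changes nothing. Exchanging values $\xi>0$ and $-\xi'<0$, starting from level $t$, changes the variation by
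\begin{equation}\label{eq:swap}
2\big|\phi(t+\xi)-\phi(t)-\phi(t+\xi-\xi')+\phi(t-\xi')\big|\le2\gamma\,\xi\xi'\max_{[t-\xi',\,t+\xi]}\phi' .
\end{equation}

Suppose that $(i,l)$ and $(j,l')$ are exchanged, with $v_i>0>v_j$. If $i\sim j$, charge the exchange to the vehicle $i$. Otherwise $i$ and $j$ are in the same order at times $s$ and $s+1$, and their receivers are in the opposite order. Say $q_i<q_j$ and $q_{l'}\le q_l$, the other case being symmetric. Then $q_j-q_l\le q_j-q_{l'}\le r$ and $q_l-q_j\le q_l-q_i\le r$. So $j\sim l$, and we charge the exchange to $l$. By \eqref{eq:adm}, the products $\xi\xi'$ charged to a vehicle $o$ add up to at most
\begin{equation}\label{eq:charge}
(v_o^++\alpha_o)\sum_{j\sim o}v_j^-\le\frac{2\nu}{\eta^2}\,\alpha_o\beta_o .
\end{equation}

Let $o$ receive a charge. It has neighbours of both signs, so each of the at most $6\nu$ vehicles within distance $3r$ of it has $|v_i|\le\Omega$. Parcels whose senders are more than $2r$ apart stay in the order of those senders throughout. Consider the initial segments that occur in exchanges charged to $o$, or that end in the block of $o$ in ordering II. Their cuts equal $1$ where $q_i<q_o-3r$ and $0$ where $q_i>q_o+3r$. Their levels therefore lie in one interval of length $6\nu\Omega$. On that interval $w_o\le\phi'\le2w_o$ for some $w_o$, because $6\gamma\nu\Omega\le3/8<\log2$.

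By \eqref{eq:swap}, \eqref{eq:charge} and $\alpha_o\beta_o\le\Omega\min\{\alpha_o,\beta_o\}$, the exchanges charged to $o$ raise the variation by at most
\[
8\gamma\nu\Omega\eta^{-2}\,w_o\min\{\alpha_o,\beta_o\}\le2w_o\min\{\alpha_o,\beta_o\}.
\]
Now merge each block of ordering II into a single step. This turns the variation into $\mathcal T(s+1)$, and no merger increases it. In the block of $o$ the level travels a distance $\alpha_o+\beta_o$, with net change $\alpha_o-\beta_o$. Merging it therefore saves at least $2w_o\min\{\alpha_o,\beta_o\}$, which pays for the charge.
\end{proof}

The hypotheses of Lemma~\ref{lem:sturm} involve neither $\zeta$ nor $b$, so we may choose these afterwards.

\begin{lem}\label{lem:lower}
If $h$ and $\gamma$ satisfy the hypotheses of Lemma~\ref{lem:sturm} for every $s<k$, then for all $c$
\[
Z_c(k)+hU_c(k)\ge\breve F_c(h)-\gamma^{-1}\log\big(1+C\gamma(h\varepsilon+L_0)^2\big).
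\]
\end{lem}

\begin{proof}
Take $\zeta=p_c(h)$, so that $b_0:=\min_jS_j(0)=\breve F_c(h)-\zeta c$. Take $b=\min_jS_j(k)$. Since $S_c(k)\ge b$, it suffices to bound $b_0-b$, and we may assume that it is positive. Clearly $\mathcal T(k)\ge2(1-\phi(b))=1$.

At time $0$ we have $v_i<0$ if $a_i<\zeta-h\varepsilon$ and $v_i>0$ if $a_i>\zeta+h\varepsilon$. These two monotone stretches contribute at most $2(1-\phi(b_0))=e^{-\gamma(b_0-b)}$ to $\mathcal T(0)$. There are at most $C(h\varepsilon+L_0)$ other steps. Each has size at most $2h\varepsilon$ and takes place where $\phi'\le\frac\gamma2e^{-\gamma(b_0-b)}$. By Lemma~\ref{lem:sturm},
\[
1\le\mathcal T(k)\le\mathcal T(0)\le e^{-\gamma(b_0-b)}\big(1+C\gamma(h\varepsilon+L_0)^2\big).\qedhere
\]
\end{proof}

A bound on partial sums does not exclude a few exceptional vehicles. The next lemma does.

\begin{lem}\label{lem:max}
Let $N=\max_{s\le k}\nu(s)$. Then $|z_{(c)}(k)-a_c|\le C\big(\sqrt{D(k)}+L_0+N\big)$ for all $c$.
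\end{lem}

\begin{proof}
Fix an integer $c_0$ and $\beta\in(0,1)$, and let $y(s)=\Phi(s)\one_{\le c_0}$. Set $y(-1)=y(0)$ and $P(-1)=I$. Call $j$ \emph{low} at time $s$ if $y_j(s)<\beta$, and put
\[
\delta_j(s)=(1-y_j(s)/\beta)^+\le1,\qquad B_l(s)=\sum_{j\prec_sl}\delta_j(s).
\]
Let $R_l(s)$ count the neighbours of $l$ at time $s$ that were low at time $s-1$. With $\lambda=\eta/(2N)$ and $\kappa=\eta\lambda/16$, we claim that
\begin{equation}\label{eq:claim}
(y_l(s)-\beta)^+\le\exp\big(1-\kappa B_l(s)-\lambda R_l(s)\big),\qquad 0\le s\le k .
\end{equation}
For $s=0$ this holds because $\lambda R_l(0)\le1$, and $B_l(0)=0$ when $y_l(0)=1$.

For the induction step, let $i$ and $l$ be neighbours at time $s+1$. We first show that
\begin{equation}\label{eq:B}
B_l(s+1)\le B_i(s)+R_l(s+1)+R_i(s)+R_l(s).
\end{equation}
By convexity, $\delta(s+1)\le P(s)\delta(s)$. So $B_l(s+1)$ is at most the sum of $\delta_j(s)$ over all $j$ with $q_j(s+1)\le q_l(s+1)+r$. The neighbours of $l$ contribute at most $R_l(s+1)$, and the $j\prec_si$ contribute at most $B_i(s)$. Any remaining $j$ is more than $r$ behind $l$ at time $s+1$, and hence
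\[
q_i(s)\le q_j(s)\le q_l(s)\le q_i(s)+2r .
\]
At time $s$, every neighbour of such a $j$ is a neighbour of $i$ or of $l$. Since $\delta(s)\le P(s-1)\delta(s-1)$, these $j$ together contribute at most $R_i(s)+R_l(s)$. This proves \eqref{eq:B}.

From \eqref{eq:claim} at time $s$, \eqref{eq:B} and $\kappa\le\lambda/2$ we obtain
\[
(y_l(s+1)-\beta)^+\le\Sigma\,\exp\big(1-\kappa B_l(s+1)+\kappa R_l(s+1)+\kappa R_l(s)\big),
\]
where $\Sigma=\sum_iP_{li}(s)e^{-\lambda R_i(s)/2}$, summed over the $i$ that are not low at time $s$. The two lower bounds in \eqref{eq:adm} give
\[
\Sigma\le1-\frac{\eta R_l(s+1)}N\le e^{-2\lambda R_l(s+1)},\qquad
\Sigma\le1-\eta\big(1-e^{-\lambda R_l(s)/2}\big)\le e^{-4\kappa R_l(s)} .
\]
Their geometric mean with exponents $\frac34$ and $\frac14$ is $\Sigma\le\exp(-\frac32\lambda R_l(s+1)-\kappa R_l(s))$. This yields \eqref{eq:claim} at time $s+1$.

Now let $l$ have rank $c$ at time $k$. For $j\ge1$ put $c_0=c-j$ and $\pi_j=y_l(k)=\sum_{i\le c-j}\Phi_{li}(k)$. Suppose $\pi_j>0$ and take $\beta=\pi_j/2$. By \eqref{eq:claim}, at most $2\kappa^{-1}(1+\log(2/\pi_j))$ vehicles behind $l$ have $y_i(k)\le\pi_j/4$.

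Let $c'=c_0+\lfloor j/2\rfloor$ and $D'=D(k)+L_0^2$. The sum of $y(k)$ over the ranks above $c'$ equals $\sum_{i\le c_0}(1-(\Phi(k)^T\chi^{c',k})_i)$, which is at most $CD'/j$ by \eqref{eq:moment}. So at most $CD'/(j\pi_j)$ of those ranks have $y_i(k)>\pi_j/4$. Counting the ranks in $(c',c]$ gives
\[
j/2\le CD'/(j\pi_j)+CN\big(1+\log(2/\pi_j)\big).
\]
Hence $\pi_j\le\min\{1,\,CD'/j^2+Ce^{-j/(CN)}\}$, and
\[
\sum_i\Phi_{li}(k)(c-i)^+=\sum_{j\ge1}\pi_j\le C\big(\sqrt{D'}+N\big).
\]
Reversing the direction of the road gives the same bound for $(i-c)^+$. Since $z_l(k)=\sum_i\Phi_{li}(k)a_i$, the lemma follows from \eqref{eq:spacing}.
\end{proof}

It remains to bound the number of neighbours. Compressing a large group requires speed differences within it, and only a limited supply of these is available.

\begin{lem}\label{lem:crowd}
Let $T\le k$ and $N=\max_{s\le k}\nu(s)$, and let $V>0$ satisfy $V\ge\|u(T)\|_\infty$. Suppose that $\Lambda\ge L_0$, that $\sum_{s<k}\|u(s)\|_\infty\le\Lambda$, that $D(k)\le\Lambda^2$, and that $|z_{(c)}(s)-a_c|\le\Lambda$ for all $c$ and all $s\le k$. Then
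\[
\nu(k)\le C\nu(T)+C(N\Lambda^2V)^{1/3}.
\]
\end{lem}

\begin{proof}
We follow a dense group backwards in time. For points $\zeta_s$ to be chosen, let
\[
\varrho_s=\sum_i\big(1-2|q_i(s)-\zeta_s|/r\big)^+\le\nu(s).
\]
Choose $\zeta_k$ so that $\varrho_k\ge\nu(k)/8$. As long as $s\ge T$ and $\varrho_{s+1}>\varrho_k/2$, let $\mathcal B_s=\{i:|q_i(s+1)-\zeta_{s+1}|<r/2\}$, and obtain $\zeta_s$ from $\zeta_{s+1}$ by subtracting the mean of $u(s)$ over $\mathcal B_s$. If we reach $T$ with $\varrho_T>\varrho_k/2$, then $\nu(k)\le16\nu(T)$ and we are done.

Otherwise we stop at some $s_0\ge T$ with $\varrho_{s_0}\le\varrho_k/2$. Write $\Gamma_s(v)=\sum_{i,j\in\mathcal B_s}|v_i(s)-v_j(s)|$. For $s_0\le s<k$ we have $|\mathcal B_s|\ge\varrho_k/2$ and $\varrho_{s+1}-\varrho_s\le2\Gamma_s(u)/(r|\mathcal B_s|)$. Summing gives
\begin{equation}\label{eq:cube}
\varrho_k^3\le C\sum_{s_0\le s<k}|\mathcal B_s|\,\Gamma_s(u).
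\end{equation}
Let $v=z+hu$ with $h\in\{0,\Lambda/V\}$. We shall prove for both values of $h$ that
\begin{equation}\label{eq:gini}
\sum_{s_0\le s<k}|\mathcal B_s|\,\Gamma_s(v)\le CN\Lambda^3 .
\end{equation}
By the triangle inequality, the sum in \eqref{eq:cube} is then at most $CN\Lambda^2V$, as required.

Let $S=Z+hU$, and let $\underline S_c(s)$ be the minimum of $S(\cdot,s)$ over cuts of size $c$. It is attained by selecting the vehicles with the smallest values of $v(s)$. We have $|v_{(c)}(s)-a_c|\le2\Lambda$, and the same holds for the increasing rearrangement of $v(s)$.

Let $\Pi$ be the matrix that averages over $\mathcal B_s$ and is the identity elsewhere. The members of $\mathcal B_s$ are mutual neighbours at time $s+1$. So \eqref{eq:adm} gives $P(s)=\theta\Pi+(1-\theta)P'$, where $\theta=\eta|\mathcal B_s|/N$ and $P'$ is banded, symmetric and stochastic. Consequently
\[
\underline S_c(s+1)-\underline S_c(s)\ge\theta\Delta_c,\qquad \Delta_c:=\min_{|y|=c}S(\Pi y,s)-\underline S_c(s)\ge0 .
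\]
Consider the finite family of vehicles whose values lie between the smallest and the largest value of $v(s)$ on $\mathcal B_s$. Only those $c$ that split this family in the increasing rearrangement can have $\Delta_c\ne0$. On $\mathcal B_s$ we have $|v_i(s)-q_i(s)|\le3\Lambda$ and $|q_i(s)-\zeta_k|\le\Lambda+r$. So these $c$ satisfy $|a_c-\zeta_k|\le C\Lambda$, and belong to a set of at most $C\Lambda$ integers that does not depend on $s$.

For a finite family $(w_i)$ with a given total, the partial sums of its increasing rearrangement add up to a constant minus $\frac14\sum_{i,j}|w_i-w_j|$. Averaging over $\mathcal B_s$ removes the terms with $i,j\in\mathcal B_s$ and does not increase the sum of the others. Thus $\sum_c\Delta_c\ge\Gamma_s(v)/4$, and \eqref{eq:gini} will follow from
\[
\underline S_c(k)-\underline S_c(s_0)\le C\Lambda^2 .
\]

To prove this, let $y=P(s_0)\cdots P(k-1)\chi^{c,k}$ and $\chi=\chi^{c,s_0}$, and let $y^*$ attain $\underline S_c(s_0)$. With $v$ and $z$ taken at time $s_0$,
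\begin{align*}
\underline S_c(k)-\underline S_c(s_0)&\le\sum_i(y_i-y_i^*)(v_i-a_c),\\
\Lambda^2\ge D_c(k)-D_c(s_0)&=\sum_i(y_i-\chi_i)(z_i-a_c).
\end{align*}
The vehicles whose rank $c'$ satisfies $|a_{c'}-a_c|\le4\Lambda$ contribute $O(\Lambda^2)$ to each sum. For every other vehicle $y_i^*=\chi_i$, both terms are nonnegative, and $|v_i-a_c|\le2|z_i-a_c|$. The first sum is therefore at most $C\Lambda^2$.
\end{proof}

\subsection{Global Results}

\begin{thm}\label{thm:det}
There are $\varepsilon>0$ and $C$, depending only on $\eta$ and $r$, with the following property. Suppose that the initial state satisfies \eqref{eq:data} for some $m\ge\varepsilon^{-3}$. Then, for all admissible weights, every input $G$ and all $k\ge1$,
\begin{equation}\label{eq:rate}
\max_i|x_i(k)-\bar x(k)|\le C(m/k)^{1/3}.
\end{equation}
Moreover, for all $k\ge m$,
\begin{equation}\label{eq:shadow}
\max_c|Q_c(k)-\breve F_c(k)|+\frac1n\sum_{c=1}^n\big(q_{(c)}(k)-p_c(k)\big)^2\le Cm^{3/4}k^{5/4}\log k .
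\end{equation}
In particular, consensus is reached from arbitrary positions whenever $\|u(0)\|_\infty\le\varepsilon$.
\end{thm}

\begin{proof}
Put
\[
t_k=1+\varepsilon k/m,\qquad M_k=mt_k^{2/3},\qquad N_k=\varepsilon^{1/4}mt_k^{7/12},\qquad E_k=m^2t_k^{5/4}\log(1+t_k).
\]
We have $\varepsilon k\le mt_k$, and $m\ge\varepsilon^{-3}$ gives $k\le m^{4/3}t_k$. Hence, for $k\ge1$,
\begin{equation}\label{eq:scales}
\sqrt{k\log(k+L_0)}\le CM_k,\qquad k(L_0+\log k)+\sqrt k\,M_k\le CE_k,\qquad E_k\le CM_k^2 .
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
\|u(k)\|_\infty\le A\varepsilon t_k^{-1/3},\qquad \nu(k)\le N_k .
\end{equation}
The constant $A\ge2$ is chosen first, and $\varepsilon$ is then taken small. During the induction, $C$ depends on neither $A$ nor $\varepsilon$, while $C_A$ may depend on $A$. The case $k=0$ follows from \eqref{eq:data} and \eqref{eq:nu}. Assume \eqref{eq:ind} at all times $s<k$, so that also $\nu(s+1)\le3N_s$. We write $t,M,E$ for $t_k,M_k,E_k$.

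\emph{Step 1: partial sums.} Let $h\in\{k,2k\}$ and $s<k$. By \eqref{eq:J}, the vector $z(s)+hu(s)$ is within $CM_s$ of $q(s)+(h-s)u(s)$. In Lemma~\ref{lem:sturm} we may therefore take $\Omega=C_A\,m\,t\,t_s^{-1/3}$, and then
\[
\nu(s+1)\,\Omega\le C_A\varepsilon^{1/4}m^2t^{5/4}.
\]
If $\varepsilon$ is small in terms of $A$, the choice $\gamma=m^{-2}t^{-5/4}$ is allowed. Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:low}
Z_c(k)+hU_c(k)\ge\breve F_c(h)-CE .
\end{equation}
In the other direction, Lemma~\ref{lem:upper}, \eqref{eq:JJ} and \eqref{eq:scales} give
\begin{equation}\label{eq:up}
Z_c(k)+kU_c(k)\le\breve F_c(k)+CE+C\sqrt{kD_c(k)} .
\end{equation}
By \eqref{eq:data} and \eqref{eq:F}, for all $j$,
\begin{equation}\label{eq:Fbound}
-CM^2\le F_{c+j}(h)-F_c(h)-ja_c\le C(j^2+M^2).
\end{equation}
The left inequality implies $0\le F_c(h)-\breve F_c(h)\le CM^2$. Subtract \eqref{eq:low} with $h=2k$ from twice \eqref{eq:up}, and use $2F_c(k)-F_c(2k)=Z_c(0)$. The result is $D_c(k)\le CM^2+C\sqrt{kD_c(k)}$, so $D(k)\le CM^2$. Now \eqref{eq:JJ}, \eqref{eq:low} with $h=k$, and Lemma~\ref{lem:upper} give
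\begin{equation}\label{eq:QF}
|Q_c(k)-\breve F_c(k)|\le CE .
\end{equation}

\emph{Step 2: speeds.} We have shown that $|Q_c(k)-F_c(k)|\le CM^2$. By convexity, for $j=\lceil M\rceil$,
\[
Q_c(k)-Q_{c-j}(k)\le j\,q_{(c)}(k)\le Q_{c+j}(k)-Q_c(k).
\]
Together with \eqref{eq:Fbound}, this gives $|q_{(c)}(k)-a_c|\le CM$. Lemma~\ref{lem:max} gives $|z_{(c)}(k)-a_c|\le CM$. By \eqref{eq:J}, $k\|u(k)\|_\infty\le C_1M$, where $C_1$ does not depend on $A$. If $t\ge2$, then $k\ge mt/(2\varepsilon)$, so $\|u(k)\|_\infty\le2C_1\varepsilon t^{-1/3}$. If $t<2$, then $\|u(k)\|_\infty\le\varepsilon\le2\varepsilon t^{-1/3}$. The first part of \eqref{eq:ind} thus holds with $A=\max\{2,2C_1\}$.

\emph{Step 3: neighbours.} Let $T=\lceil mt^{1/2}\rceil$. By \eqref{eq:nu}, $\nu(s)\le C\varepsilon mt^{1/2}\le C\varepsilon^{3/4}N_k$ for $s\le T$. This settles the case $k\le T$.

Let $k>T$. Steps 1 and 2 apply at every time up to $k$. So Lemma~\ref{lem:crowd} applies with $\Lambda=C_AM$, $N\le3N_k$ and $V=A\varepsilon^{2/3}t^{-1/6}$. Here
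\[
N\Lambda^2V\le C_A\varepsilon^{11/12}m^3t^{7/4}=C_A\varepsilon^{1/6}N_k^3 .
\]
Hence $\nu(k)\le(C\varepsilon^{3/4}+C_A\varepsilon^{1/18})N_k\le N_k$ for small $\varepsilon$. This completes the induction and proves \eqref{eq:rate}.

\emph{Step 4: positions.} The sequence $w_c=Q_c(k)-\breve F_c(k)$ is bounded and has $n$-periodic increments $q_{(c)}-p_c$, so it is $n$-periodic. Both $q_{(c)}$ and $p_c$ are nondecreasing and increase by $n$ over a period. Summation by parts gives
\[
\sum_{c=1}^n(q_{(c)}-p_c)^2\le\max_c|w_c|\sum_{c=1}^n\big[(q_{(c+1)}-q_{(c)})+(p_{c+1}-p_c)\big]=2n\max_c|w_c| .
\]
For $k\ge m$ we have $E_k\le Cm^{3/4}k^{5/4}\log k$, so \eqref{eq:shadow} follows from \eqref{eq:QF}.
\end{proof}

For fixed $m$, the root mean square distance to the sticky particles is thus at most of order $k^{5/8}\sqrt{\log k}$. This is smaller than the scale $k^{2/3}$ on which sticky particles with random speeds move, which lets us compute the exact rate.

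\subsection{Random Initial Speeds}

Let $\varepsilon$ be as in Theorem~\ref{thm:det}, and put $\mathfrak m=\mathbb E\max_{t\in\R}(W(t)-t^2/2)$.

\begin{thm}\label{thm:law}
Fix $\eta$ and $r$. Let the initial positions be equally spaced, or independent and uniform on the ring. Let the initial speeds be i.i.d.\ and independent of the positions, with a fixed law of variance $\sigma^2>0$ supported in an interval of length $\varepsilon$. Let $n\to\infty$, and let $k=k_n$ satisfy
\[
k/(\log n)^{20}\to\infty,\qquad k(\log n)^4/n^{3/2}\to0 .
\]
Then for every $\delta>0$, with probability tending to one,
\[
\big|k^{2/3}K(k)-\tfrac49\,\mathfrak m\,\sigma^{4/3}\big|\le\delta
\]
holds simultaneously for all admissible weights and all inputs $G$.
\end{thm}

\begin{proof}
Let $\xi_i=x_i(0)-\mathbb Ex_i(0)$, so that $u_i(0)=\xi_i-\bar\xi$. By Hoeffding's inequality and a union bound, with probability tending to one every sum of $j\le n$ cyclically consecutive $\xi_i$ is at most $\varepsilon\sqrt{2j\log n}$ in modulus. For uniform positions, Chernoff's binomial bounds give $|a_{i+j}-a_i-j|\le C\sqrt j\log n$ for all $i,j$, again with probability tending to one. We condition on such positions. Outside an event of vanishing probability, which does not involve the weights, \eqref{eq:data} then holds with $m=C(\log n)^2$.

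We evaluate in two ways the quantity
\[
I(h)=\frac1n\sum_{c=1}^n\int_{a_c}^{a_{c+1}}\Big[\max_{c'}\big(\zeta c'-Q_{c'}(h)\big)-\zeta c+F_c(h)\Big]\,d\zeta .
\]

\emph{Step 1: the second difference of $I$ is close to $K$.} The maximum equals the maximum of $\zeta|y|-Q(y,h)$ over all cuts $y$. It is attained at the indicator of $\{i:q_i(h)\le\zeta\}$. Comparing this cut with $\one_{\le c}$ shows that the integrand is
\[
F_c(h)-Q(\one_{\le c},h)+\sum_{i\le c}(q_i(h)-\zeta)^++\sum_{i>c}(\zeta-q_i(h))^+ .
\]
Integrating and using periodicity,
\[
I(h)=\frac1n\sum_{i=1}^n\Big[\tfrac12(q_i(h)-a_i)^2+(a_{i+1}-a_i)\big(F_i(h)-Q(\one_{\le i},h)\big)\Big].
\]
Take second differences over the times $s,s+1,s+2$. That of $F_i$ is zero. That of $Q(\one_{\le c},\cdot)$ is $\sum_{i\le c<j}P_{ij}(s)(u_j(s)-u_i(s))$. That of $\frac12(q_i-a_i)^2$ is
\[
\tfrac12\big(u_i(s)^2+u_i(s+1)^2\big)+(q_i(s+1)-a_i)\big(u_i(s+1)-u_i(s)\big).
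\]
After summation the terms containing $a$ cancel, by the symmetry of $P(s)$. What remains is
\begin{equation}\label{eq:virial}
I(s+2)-2I(s+1)+I(s)=\tfrac12\big(K(s)+K(s+1)\big)-\mathcal E(s),
\end{equation}
where
\[
\mathcal E(s)=\frac1n\sum_{i=1}^n\sum_{j>i}P_{ij}(s)\big(q_j(s+1)-q_i(s+1)\big)\big(u_j(s)-u_i(s)\big).
\]
On the ring, the eigenvalues of $P(s)$ are at least $2\eta-1$, so $I-P(s)^2\succeq2\eta(I-P(s))$. With the Cauchy--Schwarz inequality this gives $\mathcal E(s)^2\le C(K(s)-K(s+1))$. By \eqref{eq:rate},
\begin{equation}\label{eq:visc}
\sum_{k/2\le s\le2k}|\mathcal E(s)|\le C\sqrt{kK(\lceil k/2\rceil)}\le Cm^{1/3}k^{1/6}=o(k^{1/3}).
\end{equation}

\emph{Step 2: the size of $I$.} Let $h=h_n$ be integers in $[k/2,2k]$. Since $m=O(k^{1/10})$, the bound \eqref{eq:shadow} allows us to replace $Q$ by $\breve F$ in the definition of $I(h)$, with error $o(k^{4/3})$. Replacing $\breve F$ by $F$ then leaves the maximum unchanged. The resulting expression does not involve the weights.

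Put $c'=c+j$. By \eqref{eq:F}, the integrand becomes
\[
\max_j\Big[-h\,\Xi_c(j)+hj\bar\xi-\tfrac12j^2+O\big(\sqrt m\,|j|^{3/2}\big)\Big],
\]
where $\Xi_c$ is the two-sided walk with $\Xi_c(0)=0$ and $\Xi_c(j)-\Xi_c(j-1)=\xi_{c+j}$. By \eqref{eq:data}, the maximum is attained for some $|j|\le L:=C(k^2m)^{1/3}$. The assumptions on $k$ give $L=o(n)$, $\sqrt m\,L^{3/2}=o(k^{4/3})$ and
\[
hL|\bar\xi|\le Ck^{5/3}(\log n)^{7/6}n^{-1/2}=o(k^{4/3}).
\]
Therefore
\[
I(h)=\frac1n\sum_{c=1}^n(a_{c+1}-a_c)Y_c+o(k^{4/3}),\qquad Y_c=\max_{|j|\le L}\big(-h\,\Xi_c(j)-\tfrac12j^2\big)\ge0 .
\]

Let $\lambda\ge0$ and $l\ge1$. By Hoeffding's maximal inequality, the expression maximised in $Y_c$ exceeds $\lambda k^{4/3}$ somewhere in $2^{l-1}k^{2/3}\le|j|\le2^lk^{2/3}$ with probability at most $2\exp(-(\lambda+4^l)^2/(C2^l))$. For $|j|\le k^{2/3}$ the corresponding bound is $2\exp(-\lambda^2/C)$. So $k^{-4/3}Y_c$ has a bounded second moment, and the maximiser is tight on the scale $k^{2/3}$. Since $L/k^{2/3}\to\infty$, Donsker's theorem with $j=(\sigma h)^{2/3}t$ gives $\mathbb EY_c=(\mathfrak m+o(1))(\sigma h)^{4/3}$.

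The variables $Y_c$ and $Y_{c'}$ are independent when their cyclic distance exceeds $2L$. The gaps $a_{c+1}-a_c$ sum to $n$ over a period, and to $O(L)$ over any $4L+1$ consecutive indices. The weighted average of the $Y_c$ thus has variance $O(k^{8/3}L/n)$. We conclude that, in probability and uniformly in the weights,
\begin{equation}\label{eq:I}
I(h)=\mathfrak m(\sigma h)^{4/3}+o(k^{4/3}).
\end{equation}

\emph{Step 3: comparison.} Fix $\theta\in(0,\frac14)$ and let $b=\lfloor\theta k\rfloor$. A second difference with step $b$ is a sum of $b^2$ second differences with step one, each of which occurs at most $b$ times. Since $K$ is nonincreasing, \eqref{eq:virial} and \eqref{eq:visc} give
\begin{align*}
b^2K(k)&\ge I(k+2b)-2I(k+b)+I(k)-o(k^{4/3}),\\
b^2K(k)&\le I(k)-2I(k-b)+I(k-2b)+o(k^{4/3}).
\end{align*}
Insert \eqref{eq:I} at these five times. Up to $o(1)$, the ratio $k^{2/3}K(k)/(\mathfrak m\sigma^{4/3})$ lies between the forward and the backward second difference quotients of $t^{4/3}$ at $t=1$ with step $\theta$. Both tend to $4/9$ as $\theta\to0$.
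\end{proof}

\section{Convergence Time of a Speed Advisory System}

In the application of \cite{LWCS}, vehicle $i$ has a private emission cost $f_i$. The fleet seeks the common speed $y^*$ that minimises $\sum_if_i$, and a base station broadcasts $G(x)=-\mu\sum_if_i'(x_i)$. We assume that
\[
0<d_{\min}\le\frac{f_i'(y)-f_i'(y')}{y-y'}\le d_{\max}\qquad(y\ne y'),
\]
and we take $\mu=1/(nd_{\max})$. Put $\omega=1-d_{\min}/d_{\max}$.

\begin{cor}\label{cor:sas}
\begin{itemize}
\item[(i)] Under the hypotheses of Theorem~\ref{thm:det}, for all $k\ge1$,
\[
\max_i|x_i(k)-y^*|\le\omega^k|\bar x(0)-y^*|+C'(m/k)^{1/3},
\]
where $C'$ depends only on $\eta$, $r$ and $\omega$.
\item[(ii)] Under the hypotheses of Theorem~\ref{thm:law}, with $\omega$ fixed and $y^*$ bounded as $n\to\infty$, there are constants $c_1,c_2>0$ such that, with probability tending to one and for all admissible weights,
\[
c_1k^{-2/3}\le\frac1n\sum_i(x_i(k)-y^*)^2\le c_2k^{-2/3}.
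\]
\end{itemize}
\end{cor}

\begin{proof}
The Lur'e map $y\mapsto y+G(ye)$ has Lipschitz constant at most $\omega$ and fixes $y^*$. Also $|G(x(k))-G(\bar x(k)e)|\le\sqrt{K(k)}$. Since $\bar x(k+1)=\bar x(k)+G(x(k))$, we get $|\bar x(k+1)-y^*|\le\omega|\bar x(k)-y^*|+\sqrt{K(k)}$. As $K$ is nonincreasing,
\[
|\bar x(k)-y^*|\le\omega^k|\bar x(0)-y^*|+\frac{\varepsilon\omega^{k/2}+\sqrt{K(\lfloor k/2\rfloor)}}{1-\omega}.
\]
Part (i) follows from \eqref{eq:rate}. The mean square in (ii) equals $K(k)+(\bar x(k)-y^*)^2$, so (ii) follows from Theorem~\ref{thm:law} at the times $k$ and $\lfloor k/2\rfloor$.
\end{proof}

Within the time range of Theorem~\ref{thm:law}, a root mean square error $\delta$ is therefore reached after a number of steps of order $\delta^{-3}$, with constants independent of the size of the fleet.

\begin{rem}
We add three comments on the scope of these results.
\begin{itemize}
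\item[(i)] In physical units, with mean spacing $\Delta$, sampling period $\tau$ and elapsed time $t=k\tau$, the mean square disagreement in \eqref{eq:law} is about $0.4427\,(\Delta\sigma^2/t)^{2/3}$. Stronger radios, faster sampling and better admissible weights do not change this leading term.
\item[(ii)] The smallness assumption says that the initial speed differences are at most $\varepsilon\Delta/\tau$, which holds for a short enough sampling period. Some such bound is necessary, since two distant vehicles whose displacements per step differ by a whole lap never communicate. We have not optimised $\varepsilon$ or the powers of $\log n$, and the law is an asymptotic one.
\item[(iii)] The weights proposed in \cite{LWCS} are admissible if their weighting factors take the common value $1/(2\nu(k+1))$. Our results do not cover asymmetric weights, lost links within range, weights of order $1/n$, or drivers who ignore the advice.
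\end{itemize}
\end{rem}

\section{Conclusion}

We have analysed speed consensus on a ring road with the loop between speeds and communication closed. For admissible weights and small initial speed differences, no ergodicity assumption is needed. With random initial speeds the fleet shadows a system of sticky particles, and over the time range of Theorem~\ref{thm:law} its mean square disagreement follows a $k^{-2/3}$ law whose constant is the same for all admissible weights.

\end{document}
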